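# The Cost of Multitask Sparsity in Single-Task SVM Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of multitask feature and kernel selection by maximum entropy discrimination (MED) is measured in calls to an exact single-task support vector machine (SVM) solver. The algorithms considered are wrappers which see the kernels only through the solver. In each call, they choose a task, kernel weights and an offset classifier built from earlier support vectors. For $M$ tasks, $D$ features and sparsity parameter $\alpha$ with $8\le D/M\le\alpha$, it is shown that every such wrapper, randomized or not, needs $\Omega(M^{2/3}D^{1/3})$ calls in the worst case to reach a fixed fraction of the optimal dual objective. A deterministic wrapper is then given which, for all $M$, $D$, $\alpha$ and all base kernels, reaches relative accuracy $\varepsilon$ in $O((M+M^{2/3}D^{1/3})\log^{3/2}(e+\alpha)\log(2/\varepsilon))$ calls. In the stated range, and up to these logarithms, the overhead over independent SVMs is therefore the cube root of the number of kernels per task. When $D=O(M)$, only the logarithms remain.

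**Keywords:** multitask learning, support vector machines, feature selection, kernel selection, maximum entropy, oracle complexity, lower bounds

## 1. Introduction

Fast SVM solvers are widely available, and more elaborate learning methods are often built by calling one repeatedly. The number of calls is then a natural measure of cost. In multitask learning it has a natural baseline as well, since $M$ unrelated classifiers cost $M$ calls.

Consider a hospital that fits a classifier for each of $M$ diagnoses from $D$ possible measurements. If the classifiers must agree on a small set of measurements, each has to be retrained as that set evolves. We call the average number of SVM calls per task the *overhead*. Jebara (2011) formulated this selection problem as a convex MED program and bounded the overhead of a sequential quadratic programming (SQP) algorithm by $O((1+\alpha)\log(2/\varepsilon))$. Here $\alpha$ is the prior odds against keeping a feature, so the bound is large precisely when strong sparsity is wanted.

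This article asks how small the overhead can be made by any wrapper around an exact solver, in the sense of Section 3. For $8\le D/M\le\alpha$, the answer is

$$(D/M)^{1/3}$$

up to logarithmic factors in $\alpha$ and $1/\varepsilon$. The lower bound holds for randomized wrappers and for plain feature selection. The upper bound is deterministic and holds for arbitrary kernels. The hard instances divide the features evenly among the tasks, so the upper bound shows that no pattern of sharing is substantially more expensive. Attaining it requires uneven attention to the tasks: for $8\le D\le\alpha$, a wrapper that calls every task equally often has worst-case overhead $\Omega(D^{1/3})$, however many tasks there are.

Section 2 discusses related work. Section 3 defines the objective and the wrappers. Section 4 constructs the hard instances and Section 5 gives the algorithm. Section 6 applies it to graph estimation and Section 7 concludes. Formal statements and proofs are in the Appendix.

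## 2. Previous Work

Three lines of work are relevant: SVM wrappers, reweighting methods and oracle lower bounds.

Multiple kernel learning is commonly solved by alternating SVM calls with updates of the kernel weights (Sonnenburg et al., 2006; Rakotomamonjy et al., 2008). The SQP algorithm of Jebara (2011) also changes the linear term of each SVM. Its analysis places the objective between two quadratics whose curvatures differ by a factor of order $1+\alpha$.

The exponent $1/3$ originates in the width reduction method of Christiano et al. (2011). It has been extended to grouped least squares (Chin et al., 2013), to high accuracy by iterative refinement (Adil et al., 2019) and to quasi-self-concordant objectives (Adil et al., 2021). Manoj and Patel (2026) give recent bounds for grouped regression using block Lewis weights. These methods solve the whole weighted problem in each iteration, so $D^{1/3}$ iterations correspond to $MD^{1/3}$ single-task calls. Resource sharing algorithms do count blocks separately, and use $\tilde O((M+D)/\varepsilon^2)$ calls for $M$ blocks and $D$ resources (Müller et al., 2011). Chen and Ye (2024) use iterative refinement to split a multicommodity flow problem into single-commodity ones. These results concern other objectives, but the counts are instructive. At $D=M^{3/2}$, both $MD^{1/3}$ and $M+D$ have order $M^{3/2}$, whereas $M^{2/3}D^{1/3}=M^{7/6}$.

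The algorithm below borrows from this literature. Its inner loop and Lemma 9 adapt the update and energy inequality of Ene and Vladu (2019). Its multiplicative prices come from online packing (Awerbuch et al., 1993), and its outer loop is a form of iterative refinement. The new element is an accounting in which all tasks share one floor on the weights and each task receives calls according to the progress it offers.

Lower bounds based on a chain that is uncovered one link at a time are standard (Nesterov, 2004), including for randomized access to the terms of a sum (Woodworth and Srebro, 2016). Klein and Young (2015) treat linear optimization oracles for packing and Carmon et al. (2020) treat ball optimization oracles. An SVM wrapper may also change the metric in every call, and the chain in Section 4 is designed to withstand this.

## 3. Multitask Selection and SVM Wrappers

Task $m$ has examples $(\mathbf x_{m,t},y_{m,t})$ with $y_{m,t}\in\{\pm1\}$ for $t=1,\dots,T_m$. Its Lagrange multipliers lie in

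$$\Lambda_m=\Big\{\nu\in[0,C]^{T_m}:\ \sum_t y_{m,t}\nu_t=0\Big\},$$

and $\Lambda=\prod_m\Lambda_m$. Base kernel $k_d$ gives the positive semidefinite matrix $H_{m,d}$ with entries $y_{m,t}y_{m,\tau}k_d(\mathbf x_{m,t},\mathbf x_{m,\tau})$. Feature selection is the case $k_d(\mathbf x,\bar{\mathbf x})=\mathbf x(d)\bar{\mathbf x}(d)$. Let $H_d$ be block diagonal with blocks $H_{1,d},\dots,H_{M,d}$. The MED dual objective is

$$J(\lambda)=\mathbf 1^\top\lambda-\sum_{d=1}^D g(H_d^{1/2}\lambda),\qquad g(u)=\log\frac{\alpha+e^{|u|^2/2}}{\alpha+1},$$

and $J^*$ denotes its maximum over $\Lambda$. Throughout, put

$$\rho=\frac1{1+\alpha},\qquad L=2\log\max(\alpha,e),\qquad s(u)=\frac1{1+\alpha e^{-|u|^2/2}}.$$

Thus $L\ge2$ and $\log(1+\alpha)\le L$. The expected switches at $\lambda$ are $s_d=s(H_d^{1/2}\lambda)\in[\rho,1]$.

An *SVM call* specifies a task $m$, weights $w_d\ge0$ and offsets $c_d\in\mathbb R^{T_m}$. The solver returns an exact maximizer of

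$$\mathbf 1^\top\nu-\sum_{d=1}^D\Big(c_d^\top H_{m,d}\,\nu+\frac{w_d}2\,\nu^\top H_{m,d}\,\nu\Big)\qquad\text{over }\nu\in\Lambda_m. \tag{1}$$

It also reveals, for every $d$, the rows of $H_{m,d}$ indexed by the support vectors of the answer.

A *wrapper* knows $M,D,\alpha,C$ and the labels, and learns about the kernels only through calls. Each $c_d$ must be supported on examples that were support vectors in earlier answers for that task. Otherwise the wrapper is unrestricted. It may randomize, compute without limit and output any point of $\Lambda$. Its guarantee must hold whichever maximizers the solver returns.

Methods which only reweight kernels use $c_d=0$. For feature selection, the SQP update at the current multipliers $\lambda_m$ is the call with

$$w_d=1+\mathcal G_d\,\lambda_m^\top H_{m,d}\lambda_m,\qquad c_d=(s_d-w_d)\lambda_m, \tag{2}$$

where $\mathcal G_d\ge0$ is the variational coefficient of Jebara (2011). Proposition 4 shows that this algorithm can need order $\alpha$ passes even with one feature.

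## 4. A Hard Feature Selection Problem

Assume $8\le D/M\le\alpha$ and set

$$K=\Big\lfloor\tfrac12(D/M)^{1/3}\Big\rfloor,\qquad h=2K,\qquad \beta=\frac1{2h\sqrt L}.$$

Give each task its own $K$ groups of $2h^2$ features. This uses $8MK^3\le D$ features. A task's examples vanish on all features that it does not own.

Independently in each group, choose one feature uniformly and call it the *spike*. Its height is *low*, equal to $h$, or *high*, equal to $\bar h$, according to an independent fair coin. The constant $\bar h\ge h$ is taken so large that

$$2z-g(\beta\bar hz)\le-9LMK\qquad\text{for all }z\ge L/(MK). \tag{3}$$

This is possible because $g(u)\ge|u|^2/2-L$.

Each task has a negative example $\mathbf x_0=\mathbf 0$ and positive examples $\mathbf x_1,\dots,\mathbf x_K$, where

$$\mathbf x_j(d)=\beta\times\begin{cases}2& d\text{ is in a group before group }j,\\ \text{its height}& d\text{ is the spike of group }j,\\ 1& d\text{ is any other feature of group }j,\\ 0&\text{otherwise.}\end{cases}$$

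Repeat every example $R=\lceil KL/C\rceil$ times. In this construction, $\lambda_{m,j}$ denotes the total multiplier on the copies of $\mathbf x_j$ in task $m$. The constraints become $\lambda_{m,j}\ge0$ and $\lambda_{m,0}=\sum_{j\ge1}\lambda_{m,j}\le RC$.

A good solution must spread its multipliers over many examples, since each spike limits what its example can carry. An SVM, however, has no reason to go past an example with a low spike unless that spike is weighted heavily relative to its group. A wrapper which has not seen the spike cannot arrange this reliably, so each call uncovers only a constant number of groups on average. The high spikes prevent it from guessing multipliers for the rest.

Theorem 1 turns this into a lower bound of

$$\frac{\eta}{360}M^{2/3}D^{1/3}-\frac14$$

expected calls for reaching a fraction $\eta$ of $J^*$.

## 5. Sequential Reweighting

We return to arbitrary kernels and parameters. It is convenient to rescale by

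$$F=\frac J{16L},\qquad \|\delta\|_d^2=\frac{\delta^\top H_d\delta}{16L}.$$

A vector belonging to one task is padded with zeros, so that $\|\delta\|_d^2=\sum_m\|\delta_m\|_d^2$. Fix the current point $\lambda$ and let $a(\delta)=\nabla F(\lambda)^\top\delta$. For positive weights $w$, define

$$V_m(w)=\max_{\delta\in\Lambda_m-\lambda_m}\Big(a(\delta)-\sum_d w_d\|\delta\|_d^2\Big)\ \ge 0. \tag{4}$$

This is one SVM call, with weights $2w_d$ and offsets $(s_d-2w_d)\lambda_m$. In what follows, $\lambda_m$ is always a convex combination of zero and earlier answers, so the call is allowed. All other quantities used can be computed from the revealed rows.

Theorem 5 shows that, up to factors of $L$, kernel $d$ has curvature $s_d$ for short steps and curvature one for long steps. The algorithm therefore starts from weights near $s_d$ and raises them only where a proposed step is long. Algorithm 1 does this for one task. It either finds a direction with linear gain $G$ or finds weights for which $V_m(w)\le G$.

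**Algorithm 1** Probe

0. Input a task $m$, a level $G>0$, a floor $\mu>0$ and prices $\pi_d\in[\min(\mu,1),1]$.
1. Set $w=\pi$ and $p=\lceil(1+2G/\mu)^{1/3}\rceil$. Kernel $d$ is *open* while $w_d<1$.
2. Compute $V=V_m(w)$ and a maximizer $\delta$. If $V\le G$, stop and report failure.
3. Set $r_d=(G/V)\|\delta\|_d$. If $r_d\le p$ for every open $d$, store $(G/V)\delta$.
4. For every open $d$, replace $w_d$ by $\min(2,\ w_d\max(1,r_d^2))$.
5. If $p$ vectors have been stored, return their average. Otherwise go to 2.

Algorithm 2 visits the tasks in turn, seeking a total linear gain $\Gamma$. The switches and the gradient stay fixed during the sweep. Kernels used by earlier tasks become more expensive for later ones.

**Algorithm 2** Sweep

0. Input $\lambda\in\Lambda$ and a target $\Gamma>0$.
1. Set $\mu=\Gamma/D$ and $\pi_d=\min(1,s_d+\mu)$. Set $\delta_m=\mathbf 0$ and $G_m=0$ for all $m$.
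2. For $m=1,\dots,M$:
   - (a) Probe task $m$ at levels $\Gamma/M,\,2\Gamma/M,\,4\Gamma/M,\dots$ until a probe fails. After each success, overwrite $\delta_m$ with the returned vector and $G_m$ with the level, and go to 4 if $\sum_nG_n\ge\Gamma$.
   - (b) Replace each $\pi_d$ by $\min(1,\ \pi_d(1+\|\delta_m\|_d^2))$.
3. Stop without taking a step.
4. Replace $\lambda$ by $\lambda+\omega\sum_m\delta_m$, where $\omega=1/(32L^{3/2})$.

The *full algorithm* starts at $\lambda=\mathbf 0$ with $\Gamma=\sum_mV_m(\rho\mathbf 1/2)$, and returns $\mathbf 0$ if this is zero. It then repeats sweeps. After a sweep that takes no step, it returns $\lambda$ if $97\Gamma\le\varepsilon F(\lambda)$ and otherwise halves $\Gamma$.

Theorem 6 shows that the output satisfies $J(\lambda)\ge(1-\varepsilon)J^*$ after

$$O\Big((M+M^{2/3}D^{1/3})\,L^{3/2}\log(2/\varepsilon)\Big)$$

calls. The implied constant is absolute. In particular, it does not depend on $C$, the sample sizes or the scale of the kernels.

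## 6. Graphical Model Structure Estimation

The proof of Theorem 6 allows arbitrary positive semidefinite blocks $H_{m,d}$. It therefore covers the graph estimation program of Jebara (2011, Section 12), normalized so that $J(\mathbf 0)=0$. With $n$ variables, that program has $M=n$ tasks and one switch for each of the $D=n(n-1)/2$ possible edges. It can thus be solved to relative accuracy $\varepsilon$ with $O(n^{4/3}L^{3/2}\log(2/\varepsilon))$ linear SVM calls. No matching lower bound is claimed for this special structure.

## 7. Discussion

For $8\le D/M\le\alpha$ and fixed accuracy, the number of SVM calls needed by wrappers for multitask MED selection was determined up to a factor $O(\log^{3/2}\alpha)$. An absolute constant overhead is impossible in this model. On the other hand, the linear dependence on $\alpha$ becomes polylogarithmic once the tasks are about as numerous as the kernels.

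Some limitations remain. The optimal logarithmic factors are not determined. The upper bound assumes exact solves, its constants have not been optimized, and it has not been tested experimentally. The lower bound uses the restriction on offsets and does not apply to algorithms that read the data directly. Finally, adaptive pooling is not covered, since its communal kernel is not block diagonal.

## Appendix A. Lower Bounds on the Number of Calls

**Theorem 1** *Let $C>0$, $0<\eta\le1$ and $8\le D/M\le\alpha$. Suppose that, on every feature selection problem with these parameters, a randomized wrapper makes at most $N$ calls in expectation and outputs $\lambda$ with $\mathrm E\max(J(\lambda),0)\ge\eta J^*$. Then*

$$N\ge\frac{\eta}{360}M^{2/3}D^{1/3}-\frac14 .$$

**Proof** Run the wrapper on the random instance of Section 4. If task $m$ owns feature $d$, write $u_d=\sum_j\lambda_{m,j}\mathbf x_j(d)$, and put $u_d=0$ for unused features. Then

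$$J(\lambda)=2\sum_m\sum_{j\ge1}\lambda_{m,j}-\sum_dg(u_d).$$

We first bound the optimum. Take $\lambda_{m,j}=L$ for groups with a low spike and zero for the other groups. This is feasible. Every low spike has $u_d\le\beta L(h+2K)=\sqrt L$ and costs at most $\log2$. Every other feature has $u_d\le2\beta KL=\sqrt L/2$ and costs at most $e^{L/8}/\alpha=\alpha^{-3/4}$. A group has $8K^2\le2\alpha^{2/3}$ features, so these other features cost at most 2 per group. Since $L\ge2\log8$,

$$\mathrm EJ^*\ge MK\big(L-\tfrac12\log2-2\big)\ge0.4\,MKL. \tag{5}$$

We next bound what the calls reveal. Let the solver break ties by finding the smallest $j$ for which some maximizer vanishes on all examples after $\mathbf x_j$, and returning the least-norm such maximizer.

Say that a group *stops* a call if its spike is low and the total weight of its other features is at least $h^2$ times the weight of the spike. The weight condition fails only at a position carrying more than a $1/(1+h^2)$ share of the group's weight. At most $h^2$ of the $2h^2$ positions can do so. Hence, for fixed weights, a group stops the call with probability at least $1/4$.

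Expose the spikes gradually. After a call to task $m$ has been specified, expose that task's unexposed groups in order until one stops the call or none remain. We claim that all support vectors, other than copies of $\mathbf x_0$, belong to exposed groups, and that the wrapper's view depends only on its random bits and the exposed spikes.

Suppose this holds before a call. If all groups of the task become exposed, there is nothing to prove. Otherwise, a newly exposed group $j$ stops the call. By Lemma 2 and the tie rule, the answer vanishes after $\mathbf x_j$ and is determined by groups $1,\dots,j$. The revealed rows have entries $\pm\mathbf x_i(d)\mathbf x_t(d)$ with $i\le j$. These vanish outside groups $1,\dots,j$ and are determined by those groups. The claim follows by induction.

The unexposed spikes therefore retain their independent prior distributions. Each call exposes at most four groups in conditional expectation, so the final number $I$ of exposed groups satisfies $\mathrm EI\le4N$.

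Finally, consider the output. Let $h_{m,j}\ge h$ be the height of spike $j$ in task $m$. All feature values are nonnegative, and $g$ is nonnegative and increasing in $|u|$. Thus

$$J(\lambda)\le\sum_m\sum_{j\ge1}\big(2\lambda_{m,j}-g(\beta h_{m,j}\lambda_{m,j})\big).$$

Each term is at most $\max_z\big(2z-z^2/(8L)+L\big)=9L$. The terms with $\lambda_{m,j}<L/(MK)$ total at most $2L$.

Condition on the random bits and the exposed spikes. Let $k$ be the number of unexposed groups with $\lambda_{m,j}\ge L/(MK)$. By Equation 3, $J(\lambda)\le0$ unless all $k$ of their spikes are low, which has probability $2^{-k}$. The conditional expectation of $\max(J(\lambda),0)$ is therefore at most

$$2^{-k}\big(9L(I+k)+2L\big)\le9L(I+1).$$

Together with Equation 5, this gives $0.4\,\eta MK\le9(4N+1)$. The theorem follows from $K\ge\frac14(D/M)^{1/3}$. ■

**Lemma 2** *Suppose group $j$ stops a call whose offsets are supported on copies of $\mathbf x_0,\dots,\mathbf x_{j-1}$. Then some maximizer of Equation 1 vanishes on all examples after $\mathbf x_j$.*

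**Proof** Take any maximizer $\nu$ and move the mass $Y=\sum_{i>j}\nu_i$ onto $\mathbf x_j$. This preserves feasibility and $\mathbf 1^\top\nu$. Write $u_d=\sum_i\nu_i\mathbf x_i(d)$.

In groups before $j$, the examples $\mathbf x_j,\dots,\mathbf x_K$ agree, so neither the quadratic terms nor the offset terms change. In group $j$ and later groups, the offset terms are zero. In later groups, $u_d$ becomes zero.

In group $j$, the value $u_d^2$ at the spike rises by at most $\beta^2h^2Y(2\nu_j+Y)$. At every other feature it falls by

$$\beta^2\big((\nu_j+2Y)^2-(\nu_j+Y)^2\big)=\beta^2Y(2\nu_j+3Y).$$

By the stopping condition, $\sum_dw_du_d^2$ does not increase. The new point is thus also a maximizer. ■

**Corollary 3** *Let $8\le D\le\alpha$ and let $M$ be arbitrary. A wrapper with the guarantee of Theorem 1 which calls every task equally often needs $N\ge M(\eta D^{1/3}/360-1/4)$.*

**Proof** Give the first task the instance of Section 4 for one task and $D$ features. Give every other task a single example, so that $\Lambda_m=\{0\}$. Theorem 1 bounds the number of calls to the first task. ■

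**Proposition 4** *For every $M$, $\alpha$ and $C\ge1$, there is a problem with one feature on which the SQP algorithm needs at least $\eta(1+\alpha)/3$ passes to reach $\eta J^*$.*

**Proof** Let $\sigma=\rho/\sqrt M$. Give each task a negative example at $0$ and a positive example at $2/\sigma$. If $u_m$ is $2/\sigma$ times their common multiplier, then $J=\sigma\sum_mu_m-g(u)$. The feasible choice $u_m=1/\sqrt M$ gives $J^*\ge\rho-(e^{1/2}-1)\rho>\rho/3$.

By Equation 2, a pass replaces $u_m$ by $u_m+(\sigma-s_1u_m)/w_1$, clipped to its feasible interval, where $w_1\ge1$. After $i$ passes from zero, $u_m\le i\sigma$ and hence $J\le i\rho^2$. ■

## Appendix B. Bounding the Penalty at Two Scales

**Theorem 5** *Write $F(\lambda+\delta)=F(\lambda)+a(\delta)-\sum_dQ_d(\delta)$, where $Q_d$ is the first-order Taylor remainder of $g(H_d^{1/2}\lambda)/(16L)$. With $r=\|\delta\|_d$,*

$$\tfrac12s_dr^2\le Q_d(\delta)\le Lr^2 .$$

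*Moreover, $Q_d(\delta)\le3Ls_dr^2$ if $r\le1/(4L)$, and $Q_d(\delta)\ge r^2/16$ if $r\ge1$.*

**Proof** Put $u=H_d^{1/2}\lambda$ and $v=H_d^{1/2}\delta$, so that $|v|=4\sqrt L\,r$ and

$$16L\,Q_d(\delta)=g(u+v)-g(u)-s_du^\top v=\int_0^1(1-t)\,v^\top\nabla^2g(u+tv)\,v\,dt .$$

Convexity of $z\mapsto\log(\alpha+e^z)$ gives $g(u+v)-g(u)\ge s_d(|u+v|^2-|u|^2)/2$. This proves the first lower bound, which is the Jensen bound of Jebara (2011).

At any point $u$, differentiation gives

$$\nabla\log s=(1-s)u,\qquad \nabla^2g=s\big(I+(1-s)uu^\top\big).$$

Also $1-s\le\min(1,e^{(L-|u|^2)/2})$. The functions $te^{-t^2/2}$ and $t^2e^{-t^2/2}$ decrease for $t\ge\sqrt2$, so $(1-s)|u|\le\sqrt L$ and $(1-s)|u|^2\le L$. Consequently,

$$sI\preceq\nabla^2g\preceq2LsI,\qquad s(u+tv)\le\min\big(1,\ s(u)e^{\sqrt L|v|}\big)\quad\text{for }t\in[0,1].$$

Both upper bounds follow, since $r\le1/(4L)$ means $\sqrt L|v|\le1$.

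If $r\ge1$, the values of $t$ with $|u+tv|<\sqrt L$ form a set of length at most $1/2$. Elsewhere $s(u+tv)\ge1/2$. The integral is then at least $\frac12|v|^2\int_{1/2}^1(1-t)\,dt=|v|^2/16$. ■

## Appendix C. Convergence of Sequential Reweighting

**Theorem 6** *For all $M,D\ge1$, $\alpha\ge0$, $C>0$, $\varepsilon\in(0,1)$ and positive semidefinite $H_{m,d}$, the full algorithm of Section 5 returns $\lambda\in\Lambda$ with $J(\lambda)\ge(1-\varepsilon)J^*$ after $O((M+M^{2/3}D^{1/3})L^{3/2}\log(2/\varepsilon))$ exact SVM calls.*

**Proof** Let $F^*=J^*/(16L)$ and let $\Gamma_0$ be the initial target. Since $\rho|u|^2/2\le g(u)\le|u|^2/2$, we have

$$\rho\Gamma_0\le F^*\le\Gamma_0 .$$

The left inequality comes from evaluating $F$ at $\rho$ times the initial answers. In particular, the output is correct if $\Gamma_0=0$, so assume $\Gamma_0>0$.

By Lemma 7, $F(\lambda)$ never decreases and $F^*-F(\lambda)\le97\Gamma$ after a sweep without a step. The stopping rule is therefore correct. Moreover,

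$$F^*-F(\lambda)\le\min(F^*,194\Gamma)$$

throughout. Each step gains at least $\omega\Gamma/2$, so at most $(2/\omega)\min(F^*/\Gamma,194)$ steps are taken with target $\Gamma$. There is also one sweep without a step for each target.

There are $O(L)$ targets above $F^*$. By a geometric sum, they account for at most $4/\omega$ steps. Once $\Gamma\le\varepsilon F^*/194$, a sweep without a step implies $F(\lambda)\ge F^*/2$ and triggers the stopping rule. Hence there are $O(\log(2/\varepsilon))$ remaining targets, each with $O(1/\omega)$ sweeps.

The total is $O(L^{3/2}\log(2/\varepsilon))$ sweeps. Lemma 7 bounds the calls in each, and initialization takes $M$ more. ■

**Lemma 7** *A sweep makes at most $36M(1+2D/M)^{1/3}$ calls. If it takes no step, then $F^*-F(\lambda)\le97\Gamma$. If it takes a step, the new point is feasible and $F$ increases by at least $\omega\Gamma/2$.*

**Proof** Let $\hat G_m$ be the level of the last probe of a visited task $m$. It equals $\Gamma/M$ or twice the value of $G_m$ just before that probe. Those earlier values sum to less than $\Gamma$, so

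$$\sum_m\hat G_m\le3\Gamma. \tag{6}$$

A probe at level $2^i\Gamma/M$ has $p\le2^{i+1}(1+2D/M)^{1/3}$. The numbers $2^{i+1}$ sum to at most $4M\hat G_m/\Gamma$ within task $m$, and to at most $12M$ overall. By Lemma 8, a probe makes at most $3p$ calls. This proves the first claim.

Suppose no step is taken. Then every task ends with a failed probe, whose final weights $w^{(m)}$ satisfy $V_m(w^{(m)})\le\hat G_m$. Let $\bar w_d=\max_mw_d^{(m)}$, so that $s_d\le\bar w_d\le2$.

The initial prices exceed the switches by at most $\Gamma$ in total. By Lemma 8, step 2(b) adds at most $\sum_mG_m<\Gamma$ to the prices, and $w^{(m)}$ exceeds the prices given to task $m$ by at most $2\hat G_m$ in total. Equation 6 and monotonicity of $V_m$ yield

$$\sum_d(\bar w_d-s_d)\le8\Gamma,\qquad\sum_mV_m(\bar w)\le3\Gamma .$$

Let $\lambda+\Delta$ maximize $F$. Inserting the feasible directions $\Delta_m/32$ in Equation 4 and summing gives

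$$a(\Delta)\le96\Gamma+\frac1{32}\sum_d\bar w_d\|\Delta\|_d^2 .$$

If $\|\Delta\|_d\ge1$, Theorem 5 gives $\bar w_d\|\Delta\|_d^2/32\le Q_d(\Delta)$. Otherwise, it gives $\bar w_d\|\Delta\|_d^2/32\le Q_d(\Delta)+(\bar w_d-s_d)/32$. Therefore

$$F^*-F(\lambda)=a(\Delta)-\sum_dQ_d(\Delta)\le96\Gamma+\Gamma/4\le97\Gamma .$$

Now suppose a step is taken. Put $\delta=\sum_m\delta_m$ and $S=\sum_mG_m\ge\Gamma$. The step is feasible by Lemma 8 and convexity. Since prices are never below the switches, that lemma also gives

$$a(\delta)\ge S,\qquad\sum_ds_d\|\delta\|_d^2\le S. \tag{7}$$

For each visited task, split $\|\delta_m\|_d=\xi_{m,d}+\zeta_{m,d}$. Take $\xi_{m,d}=\min(\|\delta_m\|_d,4)$ if $\pi_d<1$ when task $m$ is probed, and $\xi_{m,d}=0$ otherwise. The last two inequalities of Lemma 8 imply $\sum_d\zeta_{m,d}^2\le2G_m$.

Fix $d$. The tasks that see $\pi_d<1$ form an initial segment. Each except the last multiplies $\pi_d$ by at least $1+\xi_{m,d}^2$, and these factors have product at most $1/\rho\le e^L$. Since $z\le6\log(1+z)$ on $[0,16]$,

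$$\sum_m\xi_{m,d}^2\le6L+16\le16L .$$

It follows that $\|\delta\|_d\le4\sqrt L+(\sum_m\zeta_{m,d}^2)^{1/2}$.

Call $d$ *long* if $\|\delta\|_d>8\sqrt L$. A long kernel has $\|\delta\|_d^2\le4\sum_m\zeta_{m,d}^2$, so these squared lengths total at most $8S$. Every other kernel has $\|\omega\delta\|_d\le1/(4L)$. Theorem 5 and Equation 7 now give

$$F(\lambda+\omega\delta)-F(\lambda)\ge\omega S-3L\omega^2S-8L\omega^2S\ge\omega S/2\ge\omega\Gamma/2 .$$

■

**Lemma 8** *A probe makes at most $3p$ calls and increases $\sum_dw_d$ by at most $2G$. If it returns $\bar\delta$, then $\bar\delta\in\Lambda_m-\lambda_m$ and*

$$a(\bar\delta)\ge G,\qquad\sum_d\pi_d\|\bar\delta\|_d^2\le G,\qquad\sum_d\big(\|\bar\delta\|_d-4\big)_+^2\le G .$$

**Proof** Consider an iteration that reaches step 4 and changes $w$ to $w'\ge w$. Put $V'=V_m(w')$ and

$$\Phi=\sum_dw_d\Big(1-\frac{w_d}{w_d'}\Big)r_d^2 .$$

Since $V>G$, Lemma 9 gives

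$$\Phi\le\frac{G^2}{V^2}(V-V')\le\int_{V'}^{V}\frac{G^2}{\max(z,G)^2}\,dz .$$

The intervals from different iterations lie in $[0,\infty)$ and do not overlap. The values of $\Phi$ therefore sum to at most $2G$.

Whenever $w_d'>w_d$, we have $r_d^2\ge w_d'/w_d$. Thus $\Phi\ge\sum_d(w_d'-w_d)$, which bounds the total increase in weight.

Note that $p\ge2$. If an iteration stores nothing, some open $d$ has $r_d>p$. Then $w_d\ge\mu$ and $w_d'\ge2w_d$, so $\Phi\ge\mu p^2/2$. There are at most $4G/(\mu p^2)\le2p$ such iterations. The storing iterations and a possible failing call together number at most $p$. This proves the bound on calls.

Every stored vector is a feasible direction because $G/V<1$. It has linear gain at least $G$ because $a(\delta)\ge V$. By Lemma 9, it also satisfies

$$\sum_dw_dr_d^2\le G^2/V\le G. \tag{8}$$

Averaging, and using $w\ge\pi$, proves all remaining claims but the last.

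For the last claim, fix $d$. In each iteration where $d$ is open, except possibly the final one, $w_d$ is multiplied by exactly $\max(1,r_d^2)$. These factors have product at most $1+2G/\mu\le p^3$. Convexity of the exponential gives

$$r\le1+(p-1)\frac{\log\max(1,r)}{\log p}\qquad\text{for }0\le r\le p .$$

Hence the values $r_d$ of the vectors stored while $d$ is open sum to at most $p+\frac32(p-1)+p<4p$, where the last $p$ covers the exceptional iteration.

For all other stored vectors, $w_d\ge1$. The triangle and Cauchy–Schwarz inequalities then give

$$\big(\|\bar\delta\|_d-4\big)_+^2\le\frac1p\sum_{\text{stored}}w_dr_d^2 .$$

Summing over $d$ and applying Equation 8 completes the proof. ■

**Lemma 9** *Let $\delta$ attain $V_m(w)$ and let $w'\ge w>0$. Then*

$$\sum_dw_d\|\delta\|_d^2\le V_m(w),\qquad V_m(w)-V_m(w')\ge\sum_dw_d\Big(1-\frac{w_d}{w_d'}\Big)\|\delta\|_d^2 .$$

**Proof** Expand the quadratic in Equation 4 around $\delta$. By first-order optimality, every feasible direction $\delta'$ satisfies

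$$a(\delta')-\sum_dw_d\|\delta'\|_d^2\le V_m(w)-\sum_dw_d\|\delta'-\delta\|_d^2 .$$

The choice $\delta'=\mathbf 0$ gives the first claim. If $\delta'$ attains $V_m(w')$, then

$$V_m(w)-V_m(w')\ge\sum_d\Big(w_d\|\delta'-\delta\|_d^2+(w_d'-w_d)\|\delta'\|_d^2\Big).$$

The second claim follows from $Ax^2+By^2\ge\frac{AB}{A+B}(x+y)^2$ and the triangle inequality. ■
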